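# One More Period than Fixed Effects: Nonparametric Identification of Nonlinear Panels with Additive Shocks of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies short panels in which the outcome is an unknown analytic function of covariates and $d$ unit-specific effects, plus a unit-specific intercept and a shock. The shocks are independent of the covariates and the $d$ effects, but their distribution and serial dependence are unrestricted. It is shown that $d+2$ periods, one more than the number of incidental parameters, point identify the joint distribution of covariates and unit-specific response functions, and that $d+1$ periods need not. The conditions are that covariates vary continuously given the effects, that the effects are bounded and not redundant, and that their support has an extreme corner with enough mass near it. Neither stayers nor completeness conditions are used. Two further results let the shocks depend on the effects, through finitely many latent classes or under overlap and tail conditions. For parametric specifications the main result delivers point identifying moment inequalities and a finite-sample confidence set.

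## 1 Introduction

In a linear panel model, differencing point identifies slope coefficients without any specification of the distribution of the shocks. When unit-specific effects enter nonlinearly, two general responses to the incidental parameter problem of Neyman and Scott (1948) each give up one of these advantages. Functional differencing (Bonhomme, 2012) can point identify, but it needs a parametric shock distribution. The projection approach of Chesher, Rosen and Zhang (2026), henceforth CRZ, needs none, but it typically delivers bounds.

Both papers use the example of a CES production function with a firm-specific elasticity of substitution. The first assumes Gaussian shocks, independent of inputs and firm effects. The second drops both normality and independence, and obtains sets of parameter values. This raises the question of how much is lost by dropping the distributional assumption alone. This paper gives conditions under which nothing is lost for identification, even if the functional form is dropped too.

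Consider the model
$$Y_t=m(X_t,V)+C+U_t,\qquad t=1,\dots,T. \tag{1}$$
There are $d+1$ incidental parameters, $V\in\mathbb R^d$ and $C\in\mathbb R$, which may depend on $X=(X_1,\dots,X_T)$. The function $m$ and the distribution of $U=(U_1,\dots,U_T)$ are unknown.

The starting point is the geometry in Section 3.1 of CRZ. Once $C$ is projected away, the contributions that $V$ can make to the outcome lie on a surface of dimension at most $d$. That surface moves with the covariates, while the distribution of $U$ stays fixed. This difference can be used to separate the two. The contributions are as follows.

1. Let $U$ be independent of $(X,V)$, let $V$ be bounded and not redundant, and let $m$ be analytic. With continuous covariates and an extreme type, $T\ge d+2$ periods identify the whole distribution of response functions and the distribution of the differenced shocks (Theorem 1). The number of periods cannot be reduced (Proposition 2). In the CES model it is three.

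2. With more periods the extreme type is unnecessary. There can then also be interactive effects, and finitely many shock distributions assigned to units in any way that depends on covariates and effects (Theorem 2).

3. Under overlap and thin tails, common parameters are identified when the dependence between $U$ and a bounded $V$ is unrestricted (Theorem 3).

4. In parametric versions of the first model, explicit moment inequalities have the true parameter as their only solution (Proposition 3).

These results restrict the unobservables in ways that CRZ do not, and they concern additive shocks only.

Section 2 sets out the model and the main theorem. Section 3 allows dependence between shocks and effects. Section 4 treats inference, Section 5 discusses related work, and Section 6 concludes. Proofs are in the Appendix.

## 2 The General Approach

### 2.1 Model, Notation, and Sampling Process

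Sampling of units identifies the distribution $F_{YX}$ of $(Y,X)$.

**Restriction PM.** Equation (1) holds with $X_t\in\mathcal X$ and $V\in\mathcal V$. The set $\mathcal X\subseteq\mathbb R^k$ is open and connected, $\mathcal V\subseteq\mathbb R^d$ is open with $d\ge1$, and $m$ is real analytic on $\mathcal X\times\mathcal V$. □

Only $\mathcal X$ and $d$ are known. A *structure* comprises $\mathcal V$, $m$ and a distribution of $(X,V,C,U)$. A feature is point identified if all admitted structures that deliver $F_{YX}$ agree on it. Primes mark a second structure, and $\top$ denotes transposition.

For $x\in\mathcal X^T$, $m(x,v)$ is the vector with elements $m(x_t,v)$. Write $\Delta y=(y_2-y_1,\dots,y_T-y_1)$. Fix $x^\circ\in\mathcal X$ and define the *response function* of a unit of type $v$ by
$$H_v(\cdot)=m(\cdot,v)-m(x^\circ,v).$$
The *response distribution* is the joint distribution of $X$ and the random function $H_V$. It does not depend on how types are labelled. It determines the distribution of all partial effects, conditional on any covariate history.

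**Restriction I.** $U$ is independent of $(X,V)$. □

**Restriction B.** $V$ lies in a compact subset of $\mathcal V$, which need not be known. □

**Restriction R.** The map $v\mapsto H_v$ is one-to-one. At each $v$ the functions $\partial H_v/\partial v_1,\dots,\partial H_v/\partial v_d$ are linearly independent. □

Restriction R says that no component of $V$ is redundant. The shocks may be nonstationary, serially dependent, discrete or without moments. The dependence of $C$ on $(X,V,U)$ is unrestricted throughout.

### 2.2 Identification Analysis

#### 2.2.1 Removing the shock distribution

Differencing removes $C$. A second operation removes the distribution of $U$. Let $\mu_x$ be the distribution of $\Delta m(x,V)$ given $X=x$, and let $*$ denote convolution.

**Proposition 1.** *If two structures satisfy PM, I and B and deliver the same $F_{YX}$, then for all $x,z$ in a set of probability one,*
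$$\mu_x*\mu'_z=\mu'_x*\mu_z. \tag{2}$$

Equation (2) has many solutions in general, for example $\mu'_x=\mu_x*\rho$ for any $\rho$. The task is to show that only $\mu'_x=\mu_x$ can come from a model with $d$ effects.

#### 2.2.2 Point identification

In Theorem 1 the next two conditions are required only of the structure that generates the data.

**Condition AC.** The distribution of $X$ given $V$ is absolutely continuous. □

**Condition E.** There are a type $\bar v\in\mathcal V$, a constant $c_0>0$ and a nonempty open set $\mathcal B\subseteq\mathcal X^T$ on which $X$ has positive density, such that for almost every $x\in\mathcal B$, conditional on $X=x$:

(i) $m(x_2,V)-m(x_1,V)\le m(x_2,\bar v)-m(x_1,\bar v)-c_0|V-\bar v|$ almost surely;

(ii) for some finite $A$ and all $\varepsilon>0$, $\mathbb P[|V-\bar v|\le2\varepsilon]\le A\,\mathbb P[|V-\bar v|\le\varepsilon]$. □

Any two periods can play the roles of 1 and 2. Part (i) says that the type most responsive to a change in covariates sits at a corner of the support. Part (ii) says that mass does not vanish too quickly there.

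For example, let the conditional density of $V$ be supported on a fixed box, and bounded above and away from zero on it. Then E holds if, at some $x$ near which $X$ has positive density, no partial derivative of $m(x_2,v)-m(x_1,v)$ in $v$ vanishes on the box. Under R, this derivative requirement is met for almost every $x$ by all small enough boxes around a given type.

The support of $X$ may be arbitrarily small. It need not contain histories with $x_s$ close to $x_t$.

**Theorem 1.** *Let the model comprise all structures satisfying PM, I, B and R, and let the structure generating the data satisfy AC and E. If $T\ge d+2$, the response distribution and the distribution of $\Delta U$ are point identified.*

The proof has three parts. First, the two structures must share the extreme type, because otherwise surfaces that move with $x$ would all pass through a fixed point. Second, $z$ can be chosen so that, near the corner, the support of $\mu_z$ lies strictly on one side of the surface carrying $\mu_x$. That surface then bounds the support of (2), and comparing mass along it shows that $\mu'_x=\lambda\mu_x$ near the corner. Third, the theorem of supports extends this equality to the whole distribution.

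**Proposition 2.** *(a) Let $2\le T\le d+1$. For every $m$ satisfying PM and R there is a structure satisfying I, B, AC and E whose response distribution is not point identified in the model of Theorem 1, even if $m$ is known.*

*(b) Let $d=1$ and $T=3$. There are two structures satisfying PM, I, R and AC, with unbounded $V$ and shocks having an exponential moment, that deliver the same $F_{YX}$ and have different response distributions.*

So the number of periods in Theorem 1 is minimal, and B and E cannot both be removed at that number.

**Example 1: CES production.** Let $X_t=(L_t,K_t)$ be positive inputs, let $V=S$, and let
$$m(l,k,s)=\frac{\beta}{s}\log\big(\gamma l^s+(1-\gamma)k^s\big),\qquad \beta>0,\quad 0<\gamma<1,$$
which extends analytically to $s=0$. With $q=\log(l/k)$ this is $\beta\log k+\beta\phi_s(q)$, where
$$\partial_q\phi_s=p\equiv\frac{\gamma e^{sq}}{\gamma e^{sq}+1-\gamma},\qquad \partial_s\partial_q\phi_s=q\,p(1-p).$$
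A response function reveals $\beta$ as its returns to scale. It reveals $\gamma$ and $s\gamma(1-\gamma)$ as the first two derivatives of $\phi_s$ at zero. Hence R holds, and different values of $(\beta,\gamma)$ share no response function.

Among three periods, two almost surely have distinct values of $q$ of the same sign. Suitably ordered, they give a contrast in $m$ with positive derivative in $s$.

Suppose that I and AC hold and $S$ is bounded. Suppose also that, on some open set of input histories with positive density, $S$ has a common upper endpoint at which E(ii) holds. An atom there suffices, as does a density bounded above and away from zero nearby. Then three periods identify $\beta$, $\gamma$, the distribution of $S$ given inputs, and the distribution of $\Delta U$. The CES form need not be known in advance. □

## 3 Models in Which Shocks Depend on Fixed Effects

CRZ point out that a firm's type may govern how volatile its output is. This section allows for that in two ways.

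### 3.1 Latent classes and interactive effects

**Restriction LC.** In (1), $C$ is replaced by $F_t\cdot C$ with $C\in\mathbb R^r$. The $T\times r$ matrix $F$ is unknown and has a column of ones. There is an unobserved class $K\in\{1,\dots,n\}$ such that $U$ is independent of $(X,V)$ given $K$. □

Each class has its own unrestricted shock distribution. Class membership may depend on $(X,V,C)$ in any way.

**Theorem 2.** *Let all admitted structures satisfy PM as modified by LC, and AC. Suppose either that they all satisfy B, or that each has $Ee^{\varepsilon|U|}<\infty$ for some $\varepsilon>0$. If $T\ge2(nd+r)$, the response distribution is point identified. If $r=1$, so is the joint distribution of $(X,H_V,\Delta U)$.*

Neither R nor E is needed. For $n=d=r=1$ the requirement is $T\ge4$, which is sharp by Proposition 2(b).

The number of periods must grow with $n$. To see this, let $Y=XV+U$ with $X$ bounded. Let $\kappa$ be a product of logistic densities, let $w$ be uniform on $[0,1]$, and let $\omega\ne0$ be smooth with support in $(0,1)$. For small $\varepsilon$, give $(V,U)$ the conditional density
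$$w(v)\kappa(u)+\varepsilon\big[\dot\omega(v)\kappa(u)-\omega(v)\,x\cdot\nabla\kappa(u)\big].$$
The density of $Y$ does not depend on $\varepsilon$, since $\int\frac{d}{dv}[\omega(v)\kappa(y-xv)]\,dv=0$. The density of $V$ does. Every conditional density of $U$ equals $\kappa+a\cdot\nabla\kappa$ for a small vector $a$, so it is a mixture of $T+1$ fixed densities.

### 3.2 Unrestricted dependence between shocks and effects

A parametric family $m(\cdot,\cdot\,;\theta)$ is called *separated* if different values of $\theta$ share no response function. The CES family is separated.

**Restriction O.** There is an open ball $\mathcal B$ with closure in $\mathcal X^T$, common to all structures, on which $X$ has a conditional density given $(V,U)$ that lies between two positive constants. The constants may vary across structures. □

Restriction O holds if $U$ and $X$ are independent given $V$, and the density of $X$ given $V$ is so bounded. It leaves the joint distribution of $V$ and $U$ free.

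**Theorem 3.** *Let the family be separated, and let all admitted structures satisfy PM, B and O. Let the structure generating the data have $Ee^{\xi\cdot U}<\infty$ for all $\xi$. If $T\ge2d+1$, then $\theta$ is point identified.*

In Example 1 this again requires three periods. Unlike Theorems 1 and 2, the argument rests on the tails of the outcome distribution.

## 4 Moment Inequalities and Confidence Sets

Return to Restriction I, with a separated family that is continuous in $(x,v,\theta)$. Let $\theta$ lie in a compact set $\Theta$, and let $(X,V)$ lie in a known compact set $\mathcal K\subset\mathcal X^T\times\mathcal V$.

Draw an artificial unit $(Z,W)$ from a distribution $\Lambda$ on $\mathcal K$, independently of the data, and form $\Sigma=\Delta Y+\Delta m(Z,W;\theta)$. At the true values of $\theta$ and $\Lambda$ the two units enter $\Sigma$ symmetrically. Whatever the distribution of $U$, it follows that
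$$(X,\Sigma)\overset{d}{=}(Z,\Sigma). \tag{3}$$
Eliminating $\Lambda$ gives, for every bounded continuous $\varphi$,
$$\max_{(z,w)\in\mathcal K}E\big[\varphi(X,\Delta Y+\Delta m(z,w;\theta))-\varphi(z,\Delta Y+\Delta m(z,w;\theta))\big]\ge0. \tag{4}$$

Let $\psi_N(s,\xi)$ be the empirical characteristic function of $(X,\Delta Y)$ in a random sample of $N$ units. Let $\chi_{\Lambda,\theta}$ be the characteristic function of $(Z,\Delta m(Z,W;\theta))$. With the norm of $L^2$ under standard Gaussian weight, define
$$Q_N(\theta)=\min_\Lambda\big\|\psi_N(s,\xi)\chi_{\Lambda,\theta}(0,\xi)-\psi_N(0,\xi)\chi_{\Lambda,\theta}(s,\xi)\big\|.$$
This is a convex least squares problem in $\Lambda$, with no smoothing parameter.

**Proposition 3.** *In this setting, let PM and R hold at every $\theta$, and let the hypotheses of Theorem 1 hold at the true value $\theta_0$.*

*(a) The only $\theta$ satisfying all the inequalities (4) is $\theta_0$.*

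*(b) For every $N$ and $\alpha\in(0,1)$, the set $\{\theta:Q_N(\theta)\le2/\sqrt{N\alpha}\}$ contains $\theta_0$ with probability at least $1-\alpha$. For fixed $\alpha$, its largest distance from $\theta_0$ tends to zero in probability.*

The coverage statement does not use R, AC, E or the bound on $T$.

## 5 Related Literature

The closest model is that of Evdokimov (2010), who identifies $Y_t=m(X_t,\alpha)+U_t$ nonparametrically from two periods. There the effect is scalar and enters monotonically, stayers are used, and the serial dependence of the shocks is restricted. Freyberger (2018), building on Hu and Schennach (2008), allows several effects and nonseparable shocks, using conditional independence over time and completeness. Neither paper needs analyticity. If there are units with $x_1=\dots=x_T$, they reveal the distribution of $\Delta U$ in (1) directly. The results here apply when no units are close to that.

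For linear random coefficient models, Arellano and Bonhomme (2012) identify the distribution of the coefficients under restrictions on serial dependence. Botosaru and Powell (2026) recover the distribution of the time-varying component from stayers or from a transformation that annihilates the coefficients. No such linear transformation is generally available in (1). Botosaru, Loh and Muris (2026) show in binary choice designs that dependence between effects and shocks can matter more for identification than serial dependence.

Several tools are borrowed. Equation (2) is the cross-relation of multichannel blind deconvolution (Xu, Liu, Tong and Kailath, 1995). Continuation of characteristic functions from the origin is used by Meister (2007) and by Gassiat, Le Corff and Lehéricy (2022). The latter identify an unknown noise distribution that splits into independent blocks. Lemma 1 is a dimension count of the kind in Sontag (2002). The proof of Theorem 3 uses the growth of moment generating functions, as Kitamura and Laage (2018) do for finite mixtures. D'Haultfœuille and Maurel (2013) use extreme outcomes in a related way.

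## 6 Discussion and concluding remarks

Under the conditions of Theorem 1, no choice of shock distribution is needed for point identification. The required number of periods is the smallest for which the effects cannot fit every outcome locally.

Three limitations remain. Discrete choice models, nonseparable shocks and feedback are not covered, and for these the bounds of CRZ remain available. No rate of convergence is established, and deconvolution rates can be slow. Finally, when $d\ge2$ and there is no extreme type, $2d+2$ periods suffice by Theorem 2, but the minimal number is not determined here.

## References

Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Botosaru, I., I. Loh and C. Muris (2026). An adversarial approach for models with a linear-in-measures representation. arXiv:2609.32076.

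Botosaru, I. and J. L. Powell (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

Chesher, A., A. M. Rosen and Y. Zhang (2026). The projection solution to the incidental parameter problem. arXiv:2607.10043.

D'Haultfœuille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.

Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper, Princeton University.

Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. *Review of Economic Studies* 85.

Gassiat, É., S. Le Corff and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer.

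Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Kitamura, Y. and L. Laage (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* 16.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12.

Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43.

## Appendix: Proofs

Hats denote Fourier transforms, and "null" refers to Lebesgue measure. Two standard facts are used.

- The support function of a nonempty compact set is differentiable almost everywhere. Where it is differentiable, its gradient belongs to the set.
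- For compactly supported signed measures, $\operatorname{conv}\operatorname{supp}(\nu_1*\nu_2)=\operatorname{conv}\operatorname{supp}\nu_1+\operatorname{conv}\operatorname{supp}\nu_2$. This is the Titchmarsh–Lions theorem of supports (Hörmander, 1990, Theorem 4.3.3). In particular, a convolution of two nonzero such measures is nonzero.

**Lemma 1.** *Let $\mathcal P\subseteq\mathbb R^q$ be open, let $D_1,\dots,D_T$ be analytic on $\mathcal X\times\mathcal P$, and let $T>q$. For almost every $x\in\mathcal X^T$, any $p$ with $D_t(x_t,p)=0$ for all $t$ has $D_t(\cdot,p)\equiv0$ for some $t$.*

*Proof.* Suppose $(x,p)$ solves the equations and no $D_t(\cdot,p)$ vanishes identically. Each then has a zero of finite order at $x_t$. So there are multi-indices $\alpha_t$ with
$$\partial_x^{\alpha_t}D_t(x_t,p)=0,\qquad \nabla_x\partial_x^{\alpha_t}D_t(x_t,p)\ne0.$$
The $T$ gradients involve different blocks of $x$. For fixed $(\alpha_t)$, the pairs $(x,p)$ with these properties therefore form a smooth manifold of dimension $kT+q-T<kT$. Its projection on $x$ is null, and there are countably many choices of $(\alpha_t)$. ∎

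The following consequence is used repeatedly. Let $f$ be analytic on $\mathcal X\times\mathcal P$ with $\mathcal P\subseteq\mathbb R^d$, let $T\ge d+2$, and fix a vector $u$. Then for almost every $x$ and all $p$,
$$\Delta f(x,p)=u\quad\Longrightarrow\quad f(\cdot,p)\text{ is constant and }u=0. \tag{A.1}$$
This is Lemma 1 with $f(x_1,p)$ treated as one extra parameter.

**Proof of Proposition 1.** Let $G$ be the distribution of $\Delta U$. For almost every $x$, $\hat\mu_x\hat G=\hat\mu'_x\hat G'$. Hence $(\hat\mu_x\hat\mu'_z-\hat\mu'_x\hat\mu_z)\hat G=0$. The bracket vanishes near the origin, where $\hat G\neq0$. It is analytic by B, so it vanishes everywhere. ∎

**Proof of Theorem 1.** Let the unprimed structure generate the data. Until the last paragraph, the only link used between the structures is (2), and only for the first $d+2$ outcomes. So $\Delta$ takes values in $\mathbb R^{d+1}$, while conditioning is on all of $X$. Set
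$$a_x(v)=\Delta m(x,v)-\Delta m(x,\bar v),\qquad a'_x(v')=\Delta m'(x,v')-\Delta m(x,\bar v).$$
Redefine $\mu_x$ and $\mu'_x$ as the conditional distributions of $a_x(V)$ and $a'_x(V')$. This preserves (2). Their compact supports satisfy
$$S_x+S'_z=S'_x+S_z. \tag{A.2}$$
Shrink $\mathcal B$ to a ball with closure in $\mathcal X^T$. Null sets are deleted from $\mathcal B$ as they arise, and $x,z\in\mathcal B$ unless stated otherwise. Let $e$ be the first coordinate vector and $a_1=e\cdot a$.

*Step 1: a common corner.* By E(ii), $0\in S_x$. By E(i), B and smoothness, the quantities $-a_1$, $|a|$ and $|v-\bar v|$ are comparable for $a=a_x(v)$ and $v$ in the conditional support, uniformly in $x$. So the support functions of all the $S_x$ vanish on one ball around $e$.

By (A.2), the support functions of the $S'_x$ coincide on that ball. At a point of differentiability their gradient $u$ lies in $S'_x$ for every $x$. Applying (A.1) to $m'(\cdot,p)-m(\cdot,\bar v)$ gives $u=0$. Thus $0\in S'_x$, and these support functions vanish on the ball too. For a smaller open ball $\Omega$ around $e$ and some $c>0$,
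$$\eta\cdot a\le-c|a|\qquad\text{for all }\eta\in\Omega,\ a\in S_x\cup S'_x. \tag{A.3}$$
In particular, if a sum of two support points is small, so is each of them.

By (A.1) and R, there is a unique $\bar v'$ with $H'_{\bar v'}=H_{\bar v}$, and it is the only zero of $a'_x$. By B, small points of $S'_x$ are images of points near $\bar v'$.

Let $J_x$ and $J'_x$ be the Jacobians of $a_x$ at $\bar v$ and of $a'_x$ at $\bar v'$. Apply (A.1) to $p\cdot\partial_vm(\cdot,\bar v)$ and its primed version, and use R. This shows that both Jacobians have rank $d$, and that
$$\text{a given }u\ne0\text{ lies in }\operatorname{range}J_x\cup\operatorname{range}J'_x\text{ only for a null set of }x. \tag{A.4}$$
Let $N_x$ be a unit normal to $\operatorname{range}J_x$. By (A.4), the vectors $N_x$ span $\mathbb R^{d+1}$.

*Step 2: tangent directions.* Let $\mathcal C_x$ be the set of limits of $a/|a_1|$ as $a\to0$ in $S_x\setminus\{0\}$. It is a compact subset of $\operatorname{range}J_x$ that excludes zero. Let $g_x$ be its support function, with $g_x=-\infty$ if the set is empty. Define $\mathcal C'_x\subseteq\operatorname{range}J'_x$ and $g'_x$ likewise.

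The set $S_x+S'_z$ contains $S_x$ and $S'_z$. For nonzero support points, $(a+b)/|a_1+b_1|$ is a convex combination of $a/|a_1|$ and $b/|b_1|$. So (A.2) gives
$$\max\{g_x,g'_z\}=\max\{g'_x,g_z\}. \tag{A.5}$$

Compact sets form a separable space under the Hausdorff metric, with the empty set isolated. After deleting a null set, therefore, for every $z$ and $\delta>0$ the set of $x$ with $\mathcal C_x$ within $\delta$ of $\mathcal C_z$ is not null.

Suppose $g'_z(\eta)>g_z(\eta)$ for some $\eta$. Perturb $\eta$ so that $g'_z$ is differentiable there. For a non-null set of $x$, $g'_z$ exceeds both $g_x$ and $g_z$ near $\eta$. Then (A.5) forces $g'_x=g'_z$ near $\eta$. So $\nabla g'_z(\eta)\in\mathcal C'_x$ for all these $x$, contradicting (A.4). Hence
$$g'_z\le g_z. \tag{A.6}$$
Evaluating at $\pm N_z$ shows that $N_z\cdot a=o(|a|)$ as $a\to0$ in $S_z\cup S'_z$.

*Step 3: the measures have the same shape at the corner.* Let $L_z(\eta)=\int e^{\eta\cdot a}\,d\mu_z$. By (2), $R=L'_z/L_z$ does not depend on $z$. Let $E_z$ and $E'_z$ denote expectations under $\mu_z$ and $\mu'_z$ reweighted in proportion to $e^{\tau\eta\cdot a}$. Then
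$$\nabla\log R(\tau\eta)=E'_za-E_za.$$
The estimates below are for $\tau\to\infty$ and fixed $z$, uniformly in $\eta\in\Omega$.

By E(ii), $\mu_z(|a|\le2^j/\tau)\le A^j\mu_z(|a|\le1/\tau)$ for a suitable constant $A$. Summing over dyadic shells and using (A.3) gives $E_z|a|=O(1/\tau)$.

Zero belongs to both supports. So by (A.3), both reweighted probabilities of $\{|a|>\delta\}$ are exponentially small for each $\delta>0$. By Step 2, for every $\varepsilon>0$ and all large $\tau$,
$$|N_z\cdot\nabla\log R|\le\varepsilon\big(E_z|a|+E'_z|a|+1/\tau\big).$$
By (A.3) also
$$cE'_z|a|\le-E'_za_1\le E_z|a|+|\nabla\log R|.$$
Apply these bounds at $d+1$ values of $z$ whose normals form a basis. They give $|\nabla\log R|=o(1)(1/\tau+|\nabla\log R|)$, so $\nabla\log R(\tau\eta)=o(1/\tau)$. Consequently, for every $z$,
$$R(\tau\eta)/R(\tau e)\to1,\qquad E'_z|a|=O(1/\tau). \tag{A.7}$$

Fix $z$. Let $\rho_\tau$ be the image of $\mu_z$ under $b\mapsto\tau b$, divided by $L_z(\tau e)$. Define $\rho'_\tau$ likewise. Integrating $\frac{d}{d\tau}\log L_z(\tau e)\ge-A/\tau$, with a new constant $A$, gives
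$$\int e^{-\delta|b|}\,d\rho_\tau\le\frac{L_z(\delta\tau e)}{L_z(\tau e)}\le\delta^{-A},\qquad0<\delta\le1. \tag{A.8}$$
The same holds for $\rho'_\tau$. Along some sequence $\tau\to\infty$, both therefore converge vaguely, to limits $\rho$ and $\rho'$. By (A.8) with $\delta/2$, integrands bounded by $e^{-\delta|b|}$ have uniformly small tails. By (A.3) and (A.7), the Laplace transforms of $\rho$ and $\rho'$ agree on $\Omega$ and equal one at $e$. Hence $\rho=\rho'\ne0$.

*Step 4: the measures are proportional near the corner.* Fix $x$ and write $\sigma=\partial_vm(\cdot,\bar v)$ and $w=\Delta^\top N_x$. Then
$$J_z^\top N_x=\sum_{t=1}^{d+2}w_t\,\sigma(z_t),\qquad\sum_{t=1}^{d+2}w_t\,(1,\sigma(x_t))=0.$$
By R, the analytic functions $1,\sigma_1,\dots,\sigma_d$ are linearly independent. Outside a null set of $x$ this has two consequences. Any $d+1$ of the vectors $(1,\sigma(x_t))$ are independent, so every $w_t$ is nonzero. Also, the ranges of the derivatives $D\sigma(x_t)$ together span $\mathbb R^d$. So $z\mapsto J_z^\top N_x$ is a submersion at $x$, where it equals zero.

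For small $\varepsilon>0$ and either sign, there is therefore a nonempty open set of $z$ on which
$$|J_z^\top e-J_x^\top e|<c_0/4,\qquad|\pm J_z^\top N_x-\varepsilon J_x^\top e|<\varepsilon c_0/4.$$
Choose $z^+,z^-\in\mathcal B$ in these sets. By E(i), every limit $\omega$ of $(v-\bar v)/|v-\bar v|$, as $v\to\bar v$ in the support given $X=z^\pm$, has $e\cdot J_{z^\pm}\omega\le-c_0$. Hence $\pm N_x\cdot J_{z^\pm}\omega\le-\varepsilon c_0/2$. So $g_{z^\pm}(\pm N_x)<0$, and by (A.6) the same is true of $g'_{z^\pm}$.

Near zero, $S_x$ lies in a hypersurface $\{\Psi=0\}$, where $\Psi$ is smooth and $\nabla\Psi(0)=N_x$. By the mean value theorem there is $\delta>0$ such that
$$\pm\Psi(a+b)\le-\delta|b| \tag{A.9}$$
for all small $a$ with $\Psi(a)=0$ and all small $b\in S_{z^\pm}\cup S'_{z^\pm}$. By (A.2), a small point of $S'_x$ is a sum of small points of $S_x$ and $S'_{z^\pm}$. Using both signs in (A.9) shows that $\Psi=0$ on $S'_x$ near zero as well.

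Take $z=z^+$ and the sequence from Step 3. Let $\varphi\ge0$ be continuous and supported close to zero. Integrating $\varphi e^{\tau\Psi}$ against both sides of (2) gives
$$R(\tau e)\iint f_\tau\,d\rho'_\tau(b)\,d\mu_x(a)=\iint f_\tau\,d\rho_\tau(b)\,d\mu'_x(a),$$
where $f_\tau(a,b)=\varphi(a+b/\tau)e^{\tau\Psi(a+b/\tau)}$.

On the supports, (A.9) gives $f_\tau\le\|\varphi\|_\infty e^{-\delta|b|}$. Also $f_\tau\to\varphi(a)e^{\nabla\Psi(a)\cdot b}$, locally uniformly in $b$. By (A.8), the double integrals converge to $\int\varphi\ell\,d\mu_x$ and $\int\varphi\ell\,d\mu'_x$, where
$$\ell(a)=\int e^{\nabla\Psi(a)\cdot b}\,d\rho(b)$$
is positive and bounded near zero. Taking $\varphi(0)>0$ shows that $R(\tau e)$ tends to some $\lambda\in(0,\infty)$. Varying $\varphi$ gives $\mu'_x=\lambda\mu_x$ near zero.

*Step 5: from the corner to the whole distribution.* For every $z$ let $\nu_z=\mu'_z-\lambda\mu_z$. By (2), $\nu_z*\mu_x=\nu_x*\mu_z$.

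Suppose $\nu_x\ne0$. By the theorem of supports, the support functions of $\operatorname{supp}\nu_z$ and $\operatorname{supp}\nu_x$ agree on $\Omega$. Their gradient $u$ at a point of differentiability lies in $\operatorname{supp}\nu_z\subseteq S_z\cup S'_z$ for every $z\in\mathcal B$. By (A.1), $u=0$. But zero is not in $\operatorname{supp}\nu_x$, by Step 4. Hence $\nu_x=0$, so $\lambda=1$ and $\mu'_x=\mu_x$.

Cancelling $\mu_x$ in (2) gives $\mu'_z=\mu_z$ for almost every value $z$ of $X$, inside or outside $\mathcal B$. So there is a triple $(X,V,V')$ in which $(X,V)$ and $(X,V')$ have their distributions in the two structures, and $\Delta m(X,V)=\Delta m'(X,V')$. Given $V=v$, $X$ is absolutely continuous. Applying (A.1) to $m'(\cdot,p)-m(\cdot,v)$ gives $H'_{V'}=H_V$ almost surely. The response distributions coincide.

Finally, use all $T$ outcomes and the original definition of $\mu_x$. Then $\hat\mu_x\hat G=\hat\mu_x\hat G'$, and the analytic function $\hat\mu_x$ is nonzero on a dense set. So $G=G'$. ∎

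**Proof of Proposition 2.** (a) Fix $v_0$. By R and analyticity, almost every $x^0$ has two properties: $\partial_v\Delta m(x^0,v_0)$ has rank $T-1$, and its first row has no zero entry. Let $X$ and $V$ be independent and uniform on a small ball around $x^0$ and a small box around $v_0$. Then B, AC and E hold.

Let $U=U'+(0,\zeta)$, where $\zeta$ is small, bounded and nondegenerate, and $U'$, $\zeta$ and $(X,V)$ are independent. The implicit function theorem gives a continuous function $V'$ of $(X,V,\zeta)$ with $\Delta m(X,V')=\Delta m(X,V)+\zeta$. Choose $C'$ to match $Y_1$. The primed structure is admitted and produces the same $Y$, but $\mu'_x\ne\mu_x$.

(b) Let $m(x,v)=xe^v+x^2e^{-v}$ on $\mathbb R\times\mathbb R$, which satisfies R. Let $X$ be uniform on a small ball of triples with distinct entries. Then $\Delta m(x,v)=A_x(e^v,e^{-v})^\top$ with $A_x$ invertible.

If the ball is small enough, there are non-parallel vectors $p,p'$ in the interior of every cone $A_x\mathbb R^2_+$. There is also $b$ such that $A_x^\top b$ has positive entries for every $x$. Scale so that $b\cdot p=b\cdot p'=1$. Given $X=x$, let $\Delta Y$ have density proportional to $e^{-b\cdot y}$ on $A_x\{s\in\mathbb R^2_+:s_1s_2\ge1\}$.

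Each such $y$ is uniquely $\Delta m(x,v)+\tau p$ with $\tau\ge0$, and the Jacobian does not involve $\tau$. So $\tau$ is standard exponential and independent of $(X,V)$. The conditional density of $V$ is proportional to
$$e^{-b\cdot\Delta m(x,v)}\,\big|\det(\partial_v\Delta m(x,v),p)\big|.$$
This defines a structure with $U=(0,\tau p)$ and $C$ chosen so that $Y_1=0$. Using $p'$ defines another. The ratio of the two determinants varies with $v$, so the distributions of $V$ differ. ∎

**Proof of Theorem 2.** Let $\Pi$ be the orthogonal projection that annihilates the columns of $F$ and $F'$. These span a space of dimension at most $2r-1$. Let $\Lambda$ be the average of the two response distributions. Under $\Lambda$, $X$ is absolutely continuous given the response function.

Let $w_j(x,h)$ be the density, with respect to $\Lambda$, of the distribution of $(X,H_V)$ on the event $K=j$. Let $G_j$ be the distribution of $\Pi U$ given $K=j$. Define the signed measure
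$$\kappa(x,h)=\sum_jw_j(x,h)G_j-\sum_jw'_j(x,h)G'_j.$$
It suffices to show that $\kappa=0$ almost surely, since the two distributions of $(X,H_V,\Pi U)$ then agree.

Let $\kappa_1,\dots,\kappa_s$, with $s\le2n$, be a basis of the smallest linear space that almost surely contains $\kappa$. Write $\kappa=\sum_jb_j\kappa_j$, with bounded $b_j$, and suppose $s\ge1$. Observational equivalence gives, for almost every $x$ and all $\xi$,
$$\sum_jB_j(x,\xi)\hat\kappa_j(\xi)=0,\qquad B_j(x,\xi)=\int e^{\mathrm i\xi\cdot\Pi h(x)}b_j(x,h)\,\Lambda(dh\mid x).$$

Draw $(X^i,H^i)$, $i\le s$, independently from $\Lambda$. Then $\det[B_j(X^i,\xi)]$ vanishes wherever $\hat\kappa_1\ne0$. Under B the determinant is analytic. Under exponential moments it is continuous, and $\hat\kappa_1\ne0$ on a dense set. Either way it vanishes for all $\xi$.

Put $\Sigma=\sum_i\Pi H^i(X^i)$ and $D=\det[b_j(X^i,H^i)]$. By multilinearity, the vanishing determinant equals $E[e^{\mathrm i\xi\cdot\Sigma}D\mid X^1,\dots,X^s]$. Hence
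$$E[D\mid X^1,\dots,X^s,\Sigma]=0. \tag{A.10}$$

Let $(\tilde H^i)$ be a conditionally independent copy of $(H^i)$ given $(X^1,\dots,X^s,\Sigma)$. Then $\sum_i(\tilde H^i-H^i)(X^i)$ lies in the span of the columns of $F$ and $F'$.

Fix $i$, and condition on $H^1,\dots,H^s$ and all $X^j$ with $j\ne i$. The vector $X^i$ remains absolutely continuous. Each $\tilde H^j$ is a response function of $m$ or of $m'$. For each of these $2^s$ assignments, the span condition is a system of the form in Lemma 1, with at most $sd+2r-1<T$ parameters. So $\tilde H^i-H^i$ is almost surely constant, and hence zero.

Thus $D$ is determined by the conditioning variables in (A.10), so $D=0$ almost surely. But the vector $(b_1,\dots,b_s)$ is not confined to a proper subspace. So $s$ independent copies of it are linearly independent with positive probability, a contradiction. ∎

**Proof of Theorem 3.** Choose $\eta\in\mathbb R^T$ with nonzero entries that sum to zero. For integers $\tau\ge1$, let
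$$M_\tau(x)=E\,e^{\tau\eta\cdot(m(x,V)+U)},$$
where the expectation is unconditional. By O, the observable measure $E[1(X\in dx)e^{\tau\eta\cdot Y}]$ has a density on $\mathcal B$ within constant factors of both $M_\tau$ and $M'_\tau$. So $M'_\tau$ is finite, and $|\log M_\tau-\log M'_\tau|$ is bounded uniformly in $\tau$ and $x\in\mathcal B$.

Fix $x^0\in\mathcal B$. By B, the functions $\Gamma_\tau=\tau^{-1}\log(M_\tau/M_\tau(x^0))$ are uniformly Lipschitz. Along a subsequence, they and their primed versions converge to the same Lipschitz function $\Gamma$. This limit is differentiable almost everywhere.

Let $x$ be a point of differentiability. Let $\pi_\tau$ be the distribution of $V$ after reweighting by $e^{\tau\eta\cdot(m(x,V)+U)}$. Let $v$ be in the support of a weak limit of $\pi_\tau$ along a further subsequence. For every $z\in\mathcal B$,
$$\Gamma_\tau(z)-\Gamma_\tau(x)=\tau^{-1}\log\int e^{\tau\eta\cdot(m(z,\cdot)-m(x,\cdot))}\,d\pi_\tau.$$
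Restricting the integral to small neighbourhoods of $v$ gives
$$\Gamma(z)-\Gamma(x)\ge\eta\cdot(m(z,v)-m(x,v)).$$
Equality holds at $z=x$, so $\nabla_{x_t}\Gamma(x)=\eta_t\nabla_xm(x_t,v)$. The same holds for $m'$ and some $v'$.

Thus for almost every $x\in\mathcal B$ there is $(v,v')$ such that $|\nabla_xm(\cdot,v)-\nabla_xm'(\cdot,v')|^2$ vanishes at $x_1,\dots,x_T$. By Lemma 1 with $q=2d$, it vanishes identically for some pair. The structures share a response function, so $\theta=\theta'$. ∎

**Proof of Proposition 3.** (a) As $\Lambda$ varies, the differences between the two distributions in (3) form a convex, weakly compact set of signed measures. By separation, that set contains zero if and only if (4) holds for every $\varphi$. It does so at $\theta_0$.

Conversely, let (3) hold at $(\theta,\Lambda)$. Then $Z$ has the distribution of $X$. Let $\mu'_x$ be the distribution of $\Delta m(x,W;\theta)$ given $Z=x$. Let $\mu$ and $\mu'$ be the averages of $\mu_x$ and $\mu'_x$ over $x$. Conditioning in (3) gives $\hat\mu_x\hat G\hat\mu'=\hat\mu\hat G\hat\mu'_x$.

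Near the origin, therefore, $\hat\mu'_x=(\hat\mu'/\hat\mu)\hat\mu_x$. By analyticity, (2) follows. The proof of Theorem 1 shows that the response distributions coincide, so $\theta=\theta_0$.

(b) Define $Q$ like $Q_N$, with the population characteristic function $\psi$. It is continuous, and by (a) its only zero is $\theta_0$. Since $|\chi_{\Lambda,\theta}|\le1$,
$$\sup_\theta|Q_N-Q|\le\|\psi_N-\psi\|+\|\psi_N(0,\cdot)-\psi(0,\cdot)\|.$$
The right side has mean square at most $4/N$. Markov's inequality gives the coverage. Convergence follows because $Q$ is bounded away from zero outside each neighbourhood of $\theta_0$. ∎
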